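# What Is Demand Learning Worth in Robust New Product Pricing?

Claude

*Autonomous unpublished manuscript*

A monopolist launching a product can revise her price as sales come in. We ask how much this option lowers her maximum regret in the heterogeneous-consumer model of Handel and Misra (2015), extended from two periods to any number $T$. Prices are deterministic, regret is measured against perfect price discrimination, and a continuum of consumers have fixed valuations between a low common floor and known individual caps. We obtain three results. (1) If $T$ is known, learning is worth exactly nothing. For every $T$ and every distribution of caps, a price list fixed before launch is optimal among all policies. (2) A monopolist who cannot commit, and reoptimizes in every period, exceeds the regret of this list by $O(\log T)$. With identical caps and $T\ge2$, she does strictly worse than the list. (3) If $T$ is unknown, one learning policy stays within a constant of the optimum at all horizons. When caps differ by at most a factor of two, every list falls behind by order $\log T$ at some horizon up to $T$.

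*Keywords*: minimax regret; value of learning; ambiguity; commitment; pricing

*You can cross that bridge when you come to it.*
—Proverb, set against "Look before you leap" by Savage (1954)

## 1. Introduction

### 1.1. Overview

Suppose that market research has given a manager an upper bound on what each consumer would pay for a new product, and little else. She could fix the whole season's prices today. She could also watch who buys and set each price in light of what she has seen. The second plan requires data and repeated analysis, so she would like to know what it adds.

Handel and Misra (2015), henceforth HM, study this manager over two periods. She has no prior, observes individual purchases, and minimizes in each period her maximum regret over the periods that remain. HM compare her introductory price with the static price and attribute the difference to learning.

That comparison changes two things at once. The dynamic manager can react to sales, and she can also charge different prices in different periods. Varying the price hedges against ambiguity even if she never looks at the sales. To isolate learning, we compare the best policy with the best *price list*, a sequence of prices chosen in advance.

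### 1.2. Robust Pricing and Learning

Bergemann and Schlag (2008) show that the best price lottery has regret $1/e$ when valuations lie in $[0,1]$. Their worst case is unit-elastic demand, which also arises in Condorelli and Szentes (2020). Eren and Maglaras (2010) study price variation over time as a hedge, as well as learning from tested prices. Caldentey et al. (2017) find committed price paths under minimax regret. Wang (2023) and van Eck et al. (2026) study robust lotteries over finitely many prices. A list is such a lottery with equal weights. Our concern is whether feedback can improve on it.

Feedback can be very valuable. With identical consumers, Kleinberg and Leighton (2003) obtain regret of order $\log\log T$, whereas every list has linear regret. Malladi (2025) characterizes price experimentation under a maxmin criterion. Other work finds limits to feedback. Balseiro et al. (2021) show that dynamic mechanisms do not help against a strategic agent, and Cui et al. (2023) bound the gain from adaptivity in a model of repeat customers. Our consumers are not strategic, and we obtain an exact equality for deterministic prices at every horizon.

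The nearest mathematical precedent is Kiefer's (1957) result that adaptive sampling does not help in integrating a monotone function; see Novak (1996). In our problem, each observation also earns revenue, and the function lies under an arbitrary known ceiling.

### 1.3. Contributions

Theorem 1 solves the $T$-period problem with commitment for every distribution of caps and shows that a list is optimal. The list may be run in any order, so rising and falling price paths are equally good. In HM's numerical example, a list improves on static pricing by more than twice as much as their learning policy does.

Theorem 2 treats HM's sequentially rational monopolist. With identical caps and two periods, HM find that she stays at the static price in the worst case, with regret $1/2$ per period. We show that over long horizons her regret per period tends to $1/e$, and that on some demand curve she tries at least order $T/\log T$ prices.

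Theorem 3 finds a use for sales data: they replace knowledge of the horizon. It rests on a result of separate interest. Using exact sales totals, a deterministic policy can match the expected revenue of any given price lottery up to a constant, at all dates and on all demand curves.

Section 2 treats pricing without learning, and §3 adds learning. Section 4 concludes. Longer proofs are in the appendix.

## 2. Monopoly Pricing Without Learning

### 2.1. Model Setup

Consumers are indexed by $i\in[0,1)$. The monopolist knows their caps $h_i\in[h_-,1]$, where $h_->0$ and $h_i$ is nonincreasing in $i$. As in HM, there is a common floor $v_L$ with $0\le v_L\le h_-/4$. A *profile* is a measurable $v$ with $v_L\le v_i\le h_i$. Its demand and first-best profit are
$$D_v(p)=|\{i:v_i\ge p\}|,\qquad W(v)=\int_0^1v_i\,di=\int_0^\infty D_v(p)\,dp,$$
where $|\cdot|$ is Lebesgue measure. Costs are zero.

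In period $t$ the monopolist posts a price $p_t\ge0$ and sees which consumers buy, namely those with $v_i\ge p_t$. A *history* is a record of prices and buyers that is consistent with some profile. A *policy* $\sigma$ assigns a price to every history. A *list* is a policy whose price depends only on the date. Maximum regret and its optimal value are
$$\mathrm{MR}_T(\sigma)=\sup_v\sum_{t=1}^T\big[W(v)-p_tD_v(p_t)\big],\qquad V_T=\inf_\sigma \mathrm{MR}_T(\sigma).$$

Let $U(p)=|\{i:h_i\ge p\}|$ and $\Gamma(y)=\int_0^yU$, and let $\bar h=\Gamma(1)$ be the mean cap. A *demand curve* is a nonincreasing, left-continuous $D$ on $(0,\infty)$ with $0\le D\le U$. If $D=1$ on $(0,x]$ for some $x\ge v_L$, then
$$w_i=\sup\{p:D(p)>i\}\qquad(\sup\emptyset=0)\tag{1}$$
is a profile with demand $D$, and $w_i\ge x$ for all $i$.

Some results use one or both of the following conditions, and say so.

- **(Q)** The function $pU(p)$ is quasi-concave.
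- **(N)** Caps differ by at most a factor of two: $h_-\ge1/2$.

Uniformly distributed caps satisfy (Q), and HM assume (N). Both hold with *identical caps*, $h_i\equiv1$, which is HM's case of heterogeneous consumers with no ex ante information.

### 2.2. Price Lists

Fix $T$ and put $r=1+1/T$. Associate with a price $p$ the interval $I(p)=[p,rp]$. A *$k$-packing* is a sequence $p_1,\dots,p_k\ge0$ with $rp_j\le p_{j+1}$, so that its intervals do not overlap. Its *weight* is $\sum_j\int_{I(p_j)}U$.

Let $g(k)$ be the largest weight of a $k$-packing, with $g(0)=0$. Prices above 1 can be replaced by 0, so by compactness the maximum is attained with all prices in $[0,1]$.

**Lemma 1.** *A list that charges the prices of a maximum-weight $T$-packing, in any order, has maximum regret at most $T(\bar h-g(T))$.*

*Proof.* Let $B$ be the union of the intervals. Since $p=T|I(p)|$, consumer $i$ pays at least $T|B\cap[0,v_i]|$ in total. The regret from her is therefore at most $T|[0,h_i]\setminus B|$. Integrate over $i$. □

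### 2.3. A Randomized Benchmark

The next lemma adapts the lottery of Bergemann and Schlag (2008) to individual caps.

**Lemma 2.** *There are a number $\rho$, a price lottery $\mu$ on $[0,1]$, and a profile $v^*$, none depending on $T$, such that:*

(a) *$W(v)-\int pD_v(p)\,d\mu(p)\le\rho$ for every profile $v$;*

(b) *$W(v^*)-pD_{v^*}(p)\ge\rho$ for every price $p$;*

(c) *$\rho T\le V_T\le\rho T+1$ for every $T$.*

*With identical caps, $\rho=1/e$.*

*Proof.* See §A.1. □

A monopolist who could randomize would thus have minimax expected regret $\rho T$, with or without data. We follow HM in requiring deterministic prices.

## 3. Monopoly Pricing with Learning

### 3.1. A Known Horizon

We show in two steps that no policy beats the list of Lemma 1. The first step turns a demand curve into a lower bound for all policies. Each consumer behaves as if her valuation were a fraction $1/r$ of some target. Once all prices have been set, we move her valuation as close to the target as her purchases allow.

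**Lemma 3.** *Let $D$ be a demand curve with $D=1$ on $(0,rv_L]$ and $\int_{I(p)}D\le c$ for all $p$. Then every policy satisfies*
$$\mathrm{MR}_T\ge T\Big(\int_0^\infty D-Tc\Big).$$

*Proof.* Define $w$ by (1). Then $u=w/r$ is a profile. Let $p_1,\dots,p_T$ be the prices that the policy charges against $u$. Let $n_i$ be the lowest of them that exceeds $u_i$, or $\infty$ if there is none. For $\epsilon>0$ put
$$v_i=\max\{u_i,\ \min(w_i,\ n_i-\epsilon)\}.\tag{2}$$
This is a profile, and $u_i\le v_i<n_i$. Each consumer therefore makes the same decisions at these prices under $v$ as under $u$. By induction on $t$, the policy charges the same prices against $v$.

If consumer $i$ buys at $p_t$, then $rp_t\le w_i$, so she pays $T|I(p_t)\cap[0,w_i]|$. If $n_i$ is finite, then $rn_i>w_i$, so
$$w_i-v_i\le\epsilon+(w_i-n_i)^+=\epsilon+|I(n_i)\cap[0,w_i]|.$$
If $n_i$ is infinite, then $v_i=w_i$. Since $n_i$ is not a price at which she buys, the regret from her is at least
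$$T\Big(w_i-\epsilon-\sum_{t=1}^T|I(p_t)\cap[0,w_i]|\Big).$$
Integrate over $i$, use $\int_0^1|I\cap[0,w_i]|\,di=\int_ID$, and let $\epsilon\to0$. □

The second step finds a curve for which this bound is tight. The curve is a dual solution of the packing problem. The difficulty is that it must also slope downward.

**Lemma 4.** *There are $D$ and $c$ that satisfy the hypotheses of Lemma 3 and have $\int_0^\infty D-Tc=\bar h-g(T)$.*

*Proof.* See §A.2. □

**Theorem 1 (Learning Has No Value at a Known Horizon).** *For every $T$ and every distribution of caps,*
$$V_T=T\big(\bar h-g(T)\big).$$
*A list that charges the prices of a maximum-weight $T$-packing, in any order, attains this value.*

*Proof.* Combine Lemmas 1, 3, and 4. □

**Corollary 1.** *Let $\kappa=(1+1/T)^T$. Under* (Q) *and* (N)*, an optimal policy charges $a,ra,\dots,r^{T-1}a$, where $\kappa a$ is a $(1-1/\kappa)$-quantile of the caps. With identical caps, $a=1/\kappa$ and*
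$$V_T=\frac{T}{(1+1/T)^T}.$$

*Proof.* See §A.3. □

For $T=1$ this is HM's static price, half the median cap. For $T=2$ and identical caps, the list $(4/9,2/3)$ has regret $8/9$, compared with 1 for the static price.

Heterogeneity is essential to Theorem 1. When consumers are known to share one valuation, HM obtain regret $6/7$ by learning.

#### 3.1.1. Numerical Example

HM take $T=2$, $v_L=2$, and caps uniform on $[10,18]$. Their policy opens at $113/18$. In the worst case they identify, consumers with caps below $40/3$ value the product just under that price, and the others are at their caps. The second price is then $47/6$. Table 1 compares the resulting regret with that of Corollary 1, in HM's units.

**Table 1. Two-Period Regret in HM's Example**

| Policy | Prices | Maximum regret |
|---|---|---|
| Static price | 7, 7 | 16 |
| HM's learning policy | 6.28, then 7.83 | at least $275/18\approx15.28$ |
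| Optimal list | 6.42 and 9.63, in either order | $1168/81\approx14.42$ |

By Theorem 1, no use of the first period's sales can improve on the last row.

### 3.2. Sequential Rationality

HM's monopolist cannot commit. Minimax regret is dynamically inconsistent (Hayashi 2011), so each period's decision must take the later ones as given.

For a history $s$, let $C(s,p)$ be the maximum regret over the remaining periods from charging $p$ now and following $\sigma$ afterward. The maximum is over profiles consistent with $s$. Call $\sigma$ *sequentially rational with tolerance $\eta$* if
$$C(s,\sigma(s))\le C(s,p)+\eta$$
for all prices $p$ and all histories $s$ of length less than $T$. HM's criterion is $\eta=0$. For $\eta>0$, such policies exist by backward induction, whether or not the minima are attained.

**Theorem 2 (The Cost of Reoptimizing).** *Let $\sigma$ be sequentially rational with tolerance $\eta\le1/T$.*

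(a) *For every distribution of caps, $\mathrm{MR}_T(\sigma)\le\rho T+2\log_2T+3$.*

(b) *Under* (N)*, $\sigma$ charges at least $\gamma T/(4\log_2T+6)-1$ distinct prices against $v^*$, where $\gamma=(2/e)(1/2-1/e)^2$.*

(c) *If caps are identical, $T\ge2$, and $\eta=0$, then $\mathrm{MR}_T(\sigma)>V_T$.*

*Proof.* See §A.4. □

Part (a) holds however ties are broken, and it needs the sales data. Without data and with identical caps, always charging $1/2$ is sequentially rational. A single higher price does not help against valuations just below $1/2$, and a single lower price hurts against valuations of 1. Regret is then $T/2$. With data, every sequentially rational policy has regret $T/e+O(\log T)$.

### 3.3. An Unknown Horizon

The optimal list depends on $T$. A monopolist who does not know how long the product will last needs one policy that does well at every date. By Lemma 2(c), we may measure it against $\rho n$ at date $n$.

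**Theorem 3 (Learning Replaces Knowledge of the Horizon).**

(a) *For every lottery $\nu$ on $[0,1]$, there is a deterministic policy, using only total sales, such that for all $v$ and $n$,*
$$\sum_{t=1}^np_tD_v(p_t)\ge n\int pD_v(p)\,d\nu(p)-45.$$
*In particular, one policy has $\mathrm{MR}_n\le\rho n+45$ for all $n$.*

(b) *Some infinite list has $\mathrm{MR}_n\le\rho n+1+\log_2n$ for all $n$. Under* (N)*, every infinite list satisfies*
$$\max_{1\le n\le T}\,(\mathrm{MR}_n-\rho n)\ge\frac{\gamma}{24}\lfloor\log_3T\rfloor\quad\text{for all }T.$$

*Proof.* See §A.5. □

A good list would have to spread its prices evenly at every date, and no sequence can do so with bounded error (Schmidt 1972). A learning policy can recover such errors. If its prices earn noticeably less than the lottery's average, then other prices earn more. The policy finds one of these and charges it in place of prices that it knows to be worse.

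### 3.4. Discounting and Individual Floors

Under (Q), Theorem 1 survives discounting.

**Proposition 1.** *Assume* (Q)*. Give period $t$ the weight $\omega_t$, where $\omega_1\ge\dots\ge\omega_T>0$ and $\sum_t\omega_t=1$. Let $\kappa=\prod_t(1+\omega_t)$. The minimax weighted regret is $\bar h-\max_a\int_a^{\kappa a}U$, and a list attains it.*

*Proof.* See §A.6. □

The common floor cannot be dropped from Theorem 1. Individual floors, however, give learning only a bounded value.

**Proposition 2.** *Suppose instead that consumers form finitely many groups, each with its own known valuation interval in $[0,1]$. For every $T$, the minimax regret over lists exceeds that over all policies by at most 1. The difference can be positive when $T=2$.*

*Proof.* See §A.7. □

### 3.5. Summary of Results

Table 2 collects the results for identical caps.

**Table 2. Maximum Regret with Identical Caps**

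| Setting | Without sales data | With sales data |
|---|---|---|
| Known horizon, commitment | $T/(1+1/T)^T$ | $T/(1+1/T)^T$ |
| Known horizon, no commitment | can be $T/2$ | always $T/e+O(\log T)$ |
| Unknown horizon: best achievable $\max_{n\le T}(\mathrm{MR}_n-n/e)$ | $\Theta(\log T)$ | at most 45 |

## 4. Conclusion

In HM's heterogeneous-consumer model with a known horizon, the entire worst-case gain from dynamic pricing comes from varying the price. Sales data can improve the guarantee when the firm cannot commit or does not know its horizon.

Three limitations remain. First, Theorem 1 concerns maximum regret against the first best. Learning can still raise profit on particular demand curves, and it matters under other benchmarks. Second, we have not shown that the logarithmic term in Theorem 2(a) is necessary. Third, the constants in Theorems 2(b) and 3 are crude, so those results describe long horizons only.

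## Appendix

### A.1. Proof of Lemma 2

*Step 1. Level sets.* Let $R(p)=pU(p)$, and let $\lambda$ be the measure $dp/p$. For $\ell>0$ put
$$z=\sup\{x>0:\lambda(R>x)\ge\ell\}.$$
We have $R(p)\le p$ everywhere, $R(p)=p$ on $(0,h_-]$, and $R=0$ above 1. Hence $h_-e^{-\ell}\le z\le e^{-\ell}$ and $\lambda(R>z)\le\ell\le\lambda(R\ge z)$.

Choose a set $A$ with $\{R>z\}\subseteq A\subseteq\{R\ge z\}$ and $\lambda(A)=\ell$. It maximizes $\int_BU\,dp=\int_BR\,d\lambda$ among sets with $\lambda(B)\le\ell$. Under (Q), it can be taken to be an interval. Moreover,
$$\int_0^\infty\min\{U(p),z/p\}\,dp=z\ell+\int_{A^c}U.\tag{3}$$

*Step 2. Parts (a) and (b).* Take $\ell=1$. Let $\mu$ be the restriction of $\lambda$ to $A$, and let $\rho=\int_{A^c}U$. Then
$$W(v)-\int pD_v\,d\mu=\int_{A^c}D_v\le\rho.$$
Since $z\ge h_-/e\ge v_L$, equation (1) gives a profile $v^*$ with demand $\min\{U,z/p\}$. Its revenue never exceeds $z$, and $W(v^*)=z+\rho$ by (3). With identical caps, $A=[1/e,1]$ and $\rho=1/e$.

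We record one fact for later use. Under (N), $1/(2e)\le z\le1/e$. On the interval $J=(1/e,1/2)\subseteq[v_L,h_-]$, the valuations in $v^*$ therefore have density $z/p^2\ge2/e$. Note that $\gamma=(2/e)|J|^2$.

*Step 3. Rounding a lottery.* For any lottery on $[0,1]$, let $P$ be its right-continuous quantile function, with $P(1)=P(1^-)$. Given $v$, put $\phi(x)=P(x)D_v(P(x))$. The lottery's expected revenue is $\bar\phi=\int_0^1\phi$. Since demand is nonincreasing and at most 1,
$$\phi(x')\le\phi(x)+P(x')-P(x)\qquad(x\le x').\tag{4}$$
Let $0\le\theta<1/N$. Apply (4) from each point $\theta+j/N$ to the next such point, or to 1, and use $\phi\le P(\theta)$ on $[0,\theta]$. The increments of $P$ telescope, so
$$\sum_{j=0}^{N-1}\phi(\theta+j/N)\ge N\bar\phi-1.\tag{5}$$
With the lottery $\mu$ and $N=T$, this gives the upper bound in (c). The lower bound follows from (b). □

We will also use the van der Corput (1935) sequence $\xi_1,\xi_2,\ldots=0,\frac12,\frac14,\frac34,\ldots$, in which $\xi_t$ reflects the binary digits of $t-1$ about the binary point. Its first $2^k$ terms are the multiples of $2^{-k}$ in $[0,1)$. The binary expansion of $n$ splits its first $n$ terms into at most $1+\log_2n$ grids of the form in (5). Hence
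$$\sum_{t=1}^n\phi(\xi_t)\ge n\bar\phi-1-\log_2n.\tag{6}$$

### A.2. Proof of Lemma 4

*Step 1. The choice of $c$.* Merge a $(k-1)$-packing and a $(k+1)$-packing into a sorted sequence $x_1\le\dots\le x_{2k}$. Two of any three consecutive terms come from the same packing, so $rx_j\le x_{j+2}$. The odd terms and the even terms thus form two $k$-packings. This gives $g(k-1)+g(k+1)\le2g(k)$.

Put $c=g(T)-g(T-1)$. By this concavity,
$$\max_{k\ge0}\,[g(k)-ck]=g(T)-cT.\tag{7}$$

Every price in a maximum-weight $(T-1)$-packing is at least $h_-/r^{T-1}$. Indeed, a zero price could be replaced by a small positive one, raising the weight. If $0<p_1<h_-/r^{T-1}$, the maximal run of adjacent intervals starting at $p_1$ ends below $h_-$. Since $U=1$ there, scaling that run up slightly would raise the weight.

We can therefore add the price $h_-/r^T$ to such a packing. It follows that
$$Tc\ge h_-/r^T\ge h_-/e>v_L.\tag{8}$$

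*Step 2. A covering cost.* Define the cost at $y\ge0$ of a $k$-packing with intervals in $[0,y]$ to be
$$\Gamma(y)-\text{weight}+ck.$$
Each interval costs $c$, and the uncovered part of $[0,y]$ costs the integral of $U$ over it. Let $H(y)$ be the least cost over all $k\ge0$ and all such packings.

The empty packing costs at most 1, so only $k\le1/c$ matters. Writing prices as fractions of $y$ expresses $H$ as the minimum of a jointly continuous function over a fixed compact set. The minimum is therefore attained, and $H$ is continuous. It has the following properties.

1. $H(y')-H(y)\le\Gamma(y')-\Gamma(y)$ for $y\le y'$, by leaving $[y,y']$ uncovered.
2. $H(ry)\le H(y)+c$, by adding the interval $I(y)$.
3. $H(y)=\bar h-g(T)+cT$ for $y\ge r$, by (7).
4. $H(y)=y$ for $y\le rv_L$. Here $U=1$ on $(0,y]$. Any $I(p)\subseteq[0,y]$ has length $p/T\le v_L/T<c$ by (8), so the empty packing is optimal.

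*Step 3. $H$ is concave.* Fix $y>0$ and an optimal packing at $y$. Let $j\ge0$ be the number of intervals in its maximal run of adjacent intervals ending at $y$. This run covers $[y/r^j,y]$, and all other intervals end strictly before $y/r^j$.

For $y'$ near $y$, rescale the run so that it ends at $y'$, and keep the other intervals fixed. This gives
$$H(y')\le H(y)+\Gamma(y'/r^j)-\Gamma(y/r^j).$$
Since $\Gamma$ is concave, $H(y+\epsilon)+H(y-\epsilon)\le2H(y)$ for all small $\epsilon$.

Suppose that $H$ fell below one of its chords. The largest minimizer of $H$ minus the chord would then be an interior point that violates this inequality. Hence $H$ is concave.

*Step 4. The curve.* Let $D$ be the left derivative of $H$. It is nonincreasing and left-continuous. It is nonnegative because $H$ is eventually constant. Properties 1–4 give, in turn, $D\le U$, $\int_{I(p)}D\le c$, $\int_0^\infty D=\bar h-g(T)+cT$, and $D=1$ on $(0,rv_L]$. □

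### A.3. Proof of Corollary 1

The intervals of a $T$-packing have total $\lambda$-measure at most $\log\kappa$. Under (Q), Step 1 of §A.1 shows that the best set of this measure is an interval $[a,\kappa a]$. The stated prices tile it, so $g(T)=\max_a\int_a^{\kappa a}U$.

This integral is nonincreasing in $a$ for $a\ge1/\kappa$. For $a\le1/\kappa\le1/2$, condition (N) makes it equal to $\Gamma(\kappa a)-a$. This concave function is maximized where $U(\kappa a)$ crosses $1/\kappa$. With identical caps, $a=1/\kappa$ and $g(T)=1-1/\kappa$. □

### A.4. Proof of Theorem 2

*Part (a).* We chain together one-period deviations. Write $C(s)=C(s,\sigma(s))$, with $C=0$ at histories of length $T$. Let $\overline W(s)$ be the supremum of $W$ over profiles consistent with $s$. For any price $q$, sequential rationality gives
$$C(s)\le\eta+C(s,q)\le\eta+\sup_{s'}\big[\overline W(s')-\pi(s')+C(s')\big].$$
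Here $s'$ ranges over the one-period extensions of $s$ at price $q$, and $\pi(s')$ is the revenue in that period.

Start from the empty history and apply this inequality with the prices $q_t=P(\xi_t)$, where $P$ is the quantile function of $\mu$. At each step, choose an extension $s_t$ within $\epsilon$ of the supremum. Let $v$ be consistent with $s_T$, and hence with every $s_t$, and define $\phi$ from $v$. Then
$$\mathrm{MR}_T(\sigma)\le T(\eta+\epsilon)+\sum_{t=1}^T\big[\overline W(s_t)-\phi(\xi_t)\big].\tag{9}$$

Fix $t$ and let $N=2^{\lfloor\log_2t\rfloor}$. The history $s_t$ reveals $d_j=D_v(P(j/N))$ for $0\le j<N$. Put $d_N=0$. If $v'$ is consistent with $s_t$, then
$$D_{v'}(P(x))-D_v(P(x))\le d_j-d_{j+1}\qquad\text{for }j/N\le x<(j+1)/N.$$
The lottery thus earns at most $\bar\phi+1/N$ against $v'$. By Lemma 2(a),
$$\overline W(s_t)\le\rho+\bar\phi+2^{-\lfloor\log_2t\rfloor}.$$
The last terms sum over $t\le T$ to at most $1+\log_2T$. Substitute into (9), use (6), and let $\epsilon\to0$.

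*Part (b).* Suppose that $\sigma$ charges $K$ distinct prices against $v^*$. They cut $J$ into at most $K+1$ open pieces, with lengths $\ell_j$. Move each consumer whose valuation lies in a piece toward the top of that piece. No purchase changes. In the limit, $W$ rises by at least
$$\frac2e\sum_j\frac{\ell_j^2}2\ge\frac{\gamma}{2(K+1)}.$$
By Lemma 2(b), $\mathrm{MR}_T(\sigma)\ge\rho T+\gamma T/(2(K+1))$. Comparing this with part (a) gives the claim.

*Part (c).* Let $a=r^{-T}$, and suppose that $\mathrm{MR}_T(\sigma)=V_T=Ta$. Apply the construction of Lemma 3 to $D=\min\{U,a/p\}$ with $c=a\log r$. This is allowed because $r^{T+1}\le4$ gives $a\ge rv_L$. The resulting bound is exactly $Ta$.

Replacing $w_i$ by 1 in (2) changes no purchase and lowers no valuation. If $w_i\in(a,1)$ lies in none of the intervals $I(p_t)$, then $n_i>w_i$, and this replacement strictly raises consumer $i$'s limiting regret. Since $w$ has positive density on $(a,1)$, the intervals must cover almost all of $(a,1)$. As $\lambda((a,1))=T\log r$, the prices charged against $u=w/r$ are $a,ra,\dots,r^{T-1}a$ in some order.

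Let $p$ be the last of these to be charged. The earlier prices confine each consumer's valuation to a cell. Let $\overline W$ be the population mean of the cells' upper endpoints. Repeating an earlier price earns $a/r$, so its maximum regret is at most $\overline W-a/r$.

The cell containing $p$ has upper endpoint $rp$. The mass in or above this cell is $a/p$. The mass above it is $a/(r^2p)$ if $rp<1$, and zero if $rp=1$. Put this cell's consumers just below $p$, and all others near their upper endpoints. The maximum regret of $p$ is then at least $\overline W-b$, where
$$b=\begin{cases}a\,[\,r^{-2}+(1-r^{-2})(r-1)\,]&\text{if }rp<1,\\ a(r-1)&\text{if }rp=1.\end{cases}$$
In the second case, $b<a/r$ for all $T\ge2$. In the first, $b<a/r$ whenever $r^2<2$, that is, for $T\ge3$. In these cases, repeating an earlier price is strictly better than $p$.

The remaining case is $T=2$ and $p=4/9$, where $b=26/81$. The price $1/3$ is then strictly better, since its maximum regret is at most $\overline W-1/3$. Every case contradicts sequential rationality. □

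### A.5. Proof of Theorem 3

*Part (a).* Define $P$, $\phi$, and $\bar\phi$ from $\nu$ as in §A.1.

*Step 1. The policy.* Phase $k=0,1,\dots$ lasts $N=2^k$ periods. For $0\le j<N$, let $\delta_j=P((j+1)/N)-P(j/N)$, so that $\sum_j\delta_j\le1$. Let $x_j$ be the smallest maximizer of $P(x)-2N\delta_jx$ on $[j/N,(j+1)/N]$. It exists because $P$ is upper semicontinuous.

No point in the right half of this interval does better than the left endpoint. Thus $x_j$ lies in the left half, and
$$P(x_j+y)-P(x_j)\le2N\delta_jy\qquad(0\le y\le1/(2N)).\tag{10}$$

Let $M$ be the largest one-period revenue in earlier phases, with $M=0$ in phase 0. The monopolist begins each phase by *testing*, that is, charging, $P(x_0)$. For $j\ge1$ she tests $P(x_j)$ unless $P(x_j)$ times the quantity sold at her latest test is less than $M$. In that case she repeats a price that earned $M$. This is the elimination rule of Lipschitz optimization (Shubert 1972), applied on one side. Because demand is nonincreasing, period $j$ earns at least $\phi(x_j)$ in either case.

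Call $\bar\phi$ minus a period's revenue its *shortfall*. Put $\Delta=(\bar\phi-\phi)^+$ and
$$\alpha=\int_0^1\Delta=\int_0^1(\phi-\bar\phi)^+\le1.$$

*Step 2. Phases with $N\alpha<6$.* By (4) and (10), $\Delta(x_j)\le\Delta(x_j+y)+2N\delta_jy$. Average over $y\in[0,\tau]$, where $0<\tau\le1/(2N)$, and sum over $j$:
$$\sum_j\Delta(x_j)\le\alpha/\tau+N\tau.$$
This bounds the shortfall of every initial segment of the phase. If $\alpha=0$, letting $\tau\to0$ gives the bound zero. Otherwise take $\tau=\sqrt{\alpha/(24N)}$, which gives $12.5\sqrt{N\alpha/6}$. Since $N$ doubles between phases, all these phases together contribute at most $12.5/(1-2^{-1/2})<43$.

*Step 3. Phases with $N\alpha\ge6$.* Such a phase has a predecessor, and $\phi\le M$ at all of the predecessor's points $x_j$. The first of those points is at most $1/N$. Each is within $3/N$ of the next, or of 1. Applying (4) between them gives
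$$\alpha\le(M-\bar\phi)^++4/N.$$
Hence $M-\bar\phi\ge2/N$.

If $p\le p'$ are consecutive tests in the current phase, then $p'D_v(p)\ge M$, so $M-pD_v(p)\le p'-p$. These differences sum to at most 1. The latest test falls short of $M$ by at most 1, and periods without a test earn $M$. The first $m$ periods therefore have total shortfall at most
$$2-m(M-\bar\phi)\le2-2m/N.$$
Completed phases of this kind contribute at most 0, and an unfinished one contributes at most 2. The total shortfall is at most 45. Taking $\nu=\mu$ and using Lemma 2(a) gives the regret bound.

*Part (b).* The list $P(\xi_t)$, with $P$ the quantile function of $\mu$, satisfies the upper bound by (6). For the lower bound, we adapt the envelope proof of Schmidt's theorem (see Tijdeman and Wagner 1980).

Given a list, let
$$f_n(x)=nx-\sum_{t\le n}p_t\mathbf 1(p_t\le x)$$
be the regret from a consumer with valuation $x$. Let $F$ be the distribution of $v^*$ restricted to $J$, without normalization. Let $\tilde f_n$ be $f_n$ minus its $F$-average. Moving all consumers with $v_i^*\in J$ to one point $x\in J$ gives a profile. Lemma 2(b) thus yields
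$$\mathrm{MR}_n-\rho n\ge F(J)\,\tilde f_n(x)\qquad(x\in J).$$
For a block $B$ of consecutive dates, put $E_B=\max_{n\in B}\tilde f_n$. Then $\max_{n\in B}(\mathrm{MR}_n-\rho n)\ge\int E_B\,dF$. It suffices to show that $\int E_B\,dF\ge k\gamma/24$ whenever $B$ has $3^k$ dates.

This holds for $k=0$. Let $B=\{m+1,\dots,m+3L\}$, with first third $B'$ and last third $B''$. The prices $p_{m+2},\dots,p_{m+3L}$ cut $J$ into at most $3L$ open pieces, with lengths $\ell_j$.

On each piece, $E_{B'}-f_{m+1}$ is a maximum of affine functions with slopes below $L$. Likewise, $E_{B''}-f_{m+1}$ is a maximum of affine functions with slopes at least $2L$. Their difference increases at rate at least $L$, so
$$\int|E_{B''}-E_{B'}|\,dF\ge\frac2e\sum_j\frac{L\ell_j^2}{4}\ge\frac\gamma{12}.$$
Finally,
$$E_B\ge\max\{E_{B'},E_{B''}\}=\tfrac12(E_{B'}+E_{B''})+\tfrac12|E_{B''}-E_{B'}|.$$
Integrating completes the induction. □

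### A.6. Proof of Proposition 1

Take the interval $A$ and the level $z$ from §A.1 with $\ell=\log\kappa$. Then $\int_{A^c}U$ is the claimed value. Write $I_t=[p_t,(1+\omega_t)p_t]$. Choose a list whose intervals $I_t$ tile $A$. The proof of Lemma 1 bounds its weighted regret by $\int_{A^c}U$.

For the lower bound, define $w$ by (1) from $D=\min\{U,z/p\}$. Since $(1+\omega_1)\kappa\le(1+\omega_1)^2e^{1-\omega_1}\le4$, we have $w_i\ge h_-/\kappa\ge(1+\omega_1)v_L$. Against a given policy, let consumer $i$ buy in period $t$ exactly when $(1+\omega_t)p_t\le w_i$ and $p_t$ is below every price that she has refused.

By induction, every price she accepts is below every price she refuses. Indeed, because the weights are nonincreasing, a price no higher than one already accepted passes both tests. Let $n_i$ be her lowest refused price, or $\infty$ if there is none. In the period $t$ when she first refused it, $(1+\omega_t)n_i>w_i$. In particular, $n_i>v_L$.

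Let $v_i$ be the largest of $v_L$, her accepted prices, and $\min(w_i,n_i-\epsilon)$. This is a profile that generates exactly these decisions. The same construction at each intermediate date shows that all the records are valid histories. As in Lemma 3, the weighted regret from consumer $i$ is at least $w_i-\epsilon-\sum_t|I_t\cap[0,w_i]|$. Integrate, and use $\int_{I_t}D\le z\log(1+\omega_t)$ and (3). The result is at least $\int_{A^c}U-\epsilon$. □

### A.7. Proof of Proposition 2

Let $\rho'=\sup_v\inf_p[W(v)-pD_v(p)]$. Every policy has maximum regret at least $\rho'T$.

Each group can be split in any proportion, so the feasible demand curves form a convex set. Their regret vectors at the prices $0,1/m,\dots,1$ form a bounded convex subset of $\mathbb R^{m+1}$. Rounding a price down to this grid loses at most $1/m$ in revenue. The minimax theorem therefore gives a lottery with expected regret at most $\rho'+1/m$ on every profile. By (5), some list has maximum regret at most $T(\rho'+1/m)+1$. Let $m\to\infty$.

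For the example, rescale valuations to $[0,7]$. A mass $2/5$ is known to have valuation 2, a mass $2/5$ is known to have valuation 4, and a mass $1/5$ has valuations anywhere in $[0,7]$. The first two groups contribute regret at least $4/5$ per period, with equality at the prices 2 and 4.

Every list with prices $p\le p'$ has maximum regret at least $16/5$:

- If $p'>4$, the first two groups alone contribute at least $12/5+4/5$.
- If $p\le2$ and $p'\le4$, placing the third group at 7 adds at least $8/5$ to their $8/5$.
- If $2<p\le p'\le4$, the first two groups contribute at least $8/5+2(4-p)/5$. Placing the third group just below $p$ adds $2p/5$ in the limit.

Now consider charging 4 first. Charge 4 again if at least half of the third group bought, and charge 2 otherwise. In the first case, a buyer in that group generates regret at most 6 and a nonbuyer at most 8. In the second case, these bounds are reversed. Total regret is therefore at most $8/5+7/5=3<16/5$. □
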